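# Topological Swaps Can Take Nearly $d!$ Iterations on Least-Squares NOTEARS Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The TOPO algorithm of Deng, Bello, Aragam and Ravikumar (2023) minimizes a score over directed acyclic graphs (DAGs) on $d$ nodes by swapping pairs of nodes in a topological order. Its iteration complexity was left open. We show that the trivial upper bound of $d!$ is tight up to a factor $(\log d)^{O(d)}$. For every large $d$, we give a linear Gaussian model with equal noise variances, and an initial order, from which every sequence of improving swaps for the population least-squares score needs $(d!)^{1-o(1)}$ steps to reach an order that no swap improves. The covariance matrix is well conditioned and has entries of polynomial bit length, and the global optimum can be computed in $O(d^3)$ arithmetic operations. The bound extends to the KKT-guided candidate sets of TOPO: with a budget of $s$ candidates, where $d\log^C d\le s\le d^2$, the algorithm can take $(s/(d\log^C d))^d$ iterations. These are worst-case results. They use a chosen initial order, very weak edges, and exact comparison of scores.

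## 1 Introduction

We consider the least-squares NOTEARS program (Zheng et al., 2018),

$$
\min_W\; Q(W)=\tfrac12\,\mathbb E\|X-W^\top X\|_2^2\quad\text{subject to}\quad h(|W|)=0, \tag{1}
$$

where $X\in\mathbb R^d$ is a centered random vector, $W$ is a weighted adjacency matrix, and $h$ vanishes exactly on DAGs.

Once a topological order is fixed, (1) splits into $d$ linear regressions. The TOPO algorithm (Deng et al., 2023) therefore searches over orders. It uses the Karush–Kuhn–Tucker (KKT) conditions to list candidate pairs of nodes, swaps a pair that lowers the score, and repeats. Deng et al. prove local optimality guarantees and close by asking for the iteration and computational complexity of the algorithm.

A strictly decreasing search visits no order twice, so it makes fewer than $d!$ swaps. One might expect far fewer when $X$ follows a linear Gaussian model with equal noise variances, the first benchmark of Deng et al. In that model the true DAG is the global minimizer, and a greedy procedure finds it in cubic time. We show that swap search can nevertheless be forced through $(d!)^{1-o(1)}$ orders.

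**Contributions.** All results concern the population score (1) with exact comparisons. Throughout, $C$ is an absolute constant.

1. For all large $d$, we construct an equal-variance model and an initial order from which every sequence of improving swaps needs at least $(d/\log^C d)^d$ steps to terminate (Theorem 2). The bound holds for every rule for choosing among improving swaps.
2. We transfer the bound to TOPO (Theorem 3). If the budget for its small search space is at least $s$, with $d\log^C d\le s\le d^2$, it can take $(s/(d\log^C d))^d$ iterations. If the budget for its large search space is at least $d^2/4$ and large searches are not capped, it can take $(d/\log^C d)^d$ iterations for any small budget.
3. We show that distant swaps are essential to this behavior. For any positive definite covariance matrix, a sequence of improving *adjacent* swaps has length less than $2^d$ (Proposition 1).

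The main difficulty is to get beyond a single exponential. A construction made of constant-size gadgets, each with constantly many states, has only $2^{O(d)}$ states. To approach $d!$, a typical node must carry about $\log d$ bits in its position, and no swap may offer a shortcut. We use $o(d)$ nodes as a controller that leads the others through a long search, although it is too small to remember where they are.

## 2 Related Work

The KKT analysis behind TOPO is due to Wei et al. (2020), and local search over orders goes back at least to Teyssier and Koller (2005). Equal-variance models are identifiable (Peters and Bühlmann, 2014) and can be learned in polynomial time (Ghoshal and Honorio, 2018; Chen et al., 2019). Closest to our setting, Chang and Kim (2025) study hill climbing for the same score. Under a condition on conditional variances, they prove that an insertion neighborhood has no spurious strict local optima, and in simulations they find such optima for swaps. They report iteration counts but do not bound them. We know of no published superpolynomial lower bound for TOPO.

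Lower bounds that hold for every pivot rule are classical in combinatorial local search (Johnson et al., 1988; Schäffer and Yannakakis, 1991). From that work we take the idea of using penalties of widely separated sizes to make a local search execute a computation. Recent direct constructions for Max-Cut (Michel and Scott, 2023) and 2-opt (Heimann et al., 2026) use linearly many layers, each of which forces repeated traversals of the previous one, and give exponential bounds. For adjacent swaps of Gram–Schmidt vectors, the preprint *Optimal LLL requires exponential time* (arXiv:2612.40935) gives lattice bases on which optimal LLL makes $\Theta(2^{d/2})$ swaps. Pak (2000) found monotone paths of factorial length on the Birkhoff polytope, but other pivot choices avoid those paths. Our bound is nearly factorial and holds for all pivot choices.

## 3 Notation and Background

### 3.1 Equal-variance models

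An *equal-variance model* is $X=B^\top X+Z$, where $B$ is the weighted adjacency matrix of a DAG and $Z\sim\mathcal N(0,\sigma^2I)$. Its covariance matrix is $\Sigma=\sigma^2(I-B)^{-\top}(I-B)^{-1}$.

Write $i\prec_\pi j$ if node $i$ precedes node $j$ in the order $\pi$. Let $W_\pi$ minimize $Q$ among matrices consistent with $\pi$. Then

$$
Q(\pi):=Q(W_\pi)=\tfrac12\sum_j v_j(\pi),\qquad v_j(\pi)=\operatorname{Var}(X_j\mid X_i:\ i\prec_\pi j),
$$

and $\prod_j v_j(\pi)=\det\Sigma=\sigma^{2d}$ for every $\pi$.

**Definition 1 (Descent).** A *swap* interchanges the positions of two nodes. A *descent* is a sequence of swaps, none of which increases $Q$. It is *complete* if no swap strictly decreases $Q$ at its last order.

### 3.2 The TOPO algorithm

Let $h(A)=\sum_{k=1}^d c_k\operatorname{Tr}(A^k)$ with $c_1=1$ and $0<c_k\le1$. At a DAG, this covers the gradients of the exponential, polynomial and log-determinant constraints used by Deng et al. Their candidate sets are

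$$
\mathcal Y(\pi,\tau,\xi)=\Big\{(i,j):\ [\nabla h(|W_\pi|)]_{ij}\le\tau,\ \ \Big|\frac{\partial Q(W_\pi)}{\partial W_{ij}}\Big|>\xi\Big\}.
$$

Given a budget $s$, the subroutine FindParams picks $(\tau,\xi)$ from a grid $T\times\Xi$ so that $|\mathcal Y|$ is as close to $s$ as possible. We fix finite rational grids $T\subset[0,1)$ and $\Xi\subset[0,\infty)$, each containing $0$ and a positive value. The published grids have these properties. Diagonal pairs are never candidates, since $[\nabla h]_{ii}=1$ at a DAG.

TOPO (Algorithm 1 of Deng et al.) has two budgets, $s_{\rm small}<s_{\rm large}$. It performs the best improving swap in the small candidate set, and tries the large set if there is none. It stops when both attempts fail or when the small set is empty. The detailed version (their Algorithm 2) recomputes the thresholds at each iteration, accepts ties, caps the number of large searches, and uses a different update when $\mathcal Y(\pi,0,0)\neq\emptyset$. That last case will not arise in our examples.

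### 3.3 Vector balancing

We use the following result.

**Theorem 1 (Alweiss et al., 2021, Theorem 1.1).** For any $\nu_1,\dots,\nu_N\in\mathbb R^k$ of Euclidean norm at most one, there are signs $\theta_i\in\{\pm1\}$ such that $\|\sum_{i\le t}\theta_i\nu_i\|_\infty=O(\log(2Nk))$ for all $t\le N$.

## 4 Lower Bound: Nearly Factorial Descents

We first reduce least squares to a combinatorial score. We then show that swap search on this score can simulate a machine, and we build a small machine with a very long run. Proofs are in Appendix B.

### 4.1 Least squares with weak edges

Fix an order $\pi^\dagger$ and symmetric nonnegative integers $w_{ij}$, $i\ne j$. Define

$$
D_j(\pi)=\sum_{i\prec_{\pi^\dagger}j}w_{ij}-\sum_{i\prec_\pi j}w_{ij},\qquad F(\pi)=\sum_jD_j(\pi)^2. \tag{2}
$$

**Lemma 1.** Let $\delta=\varepsilon d\sqrt{\max w_{ij}}$ be smaller than a suitable absolute constant. Suppose that $|B_{ij}-\varepsilon\sqrt{w_{ij}}|\le\delta^2/d$ for $i\prec_{\pi^\dagger}j$, and that $B_{ij}=0$ otherwise. Then $\|\Sigma/\sigma^2-I\|=O(\delta)$, and for every order $\pi$,

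$$
Q(\pi)=\sigma^2\Big(\frac d2+\frac{\varepsilon^4}{4}F(\pi)+O(d\delta^5)\Big).
$$

Moreover, whenever $j\prec_\pi i$,

$$
[W_\pi]_{ji}=\varepsilon\sqrt{w_{ij}}+O(\delta^2),\qquad
\frac{\partial Q(W_\pi)}{\partial W_{ij}}=-\sigma^2\big(\varepsilon\sqrt{w_{ij}}+O(\delta^2)\big).
$$

The implied constants are absolute.

Since $F$ is integer valued, every strict inequality between its values carries over to $Q$ when $\varepsilon$ is small.

### 4.2 Boards and machines

**Definition 2 (Board).** A *board* has *places* $1,\dots,M$ of prescribed positive sizes, *tokens* that fill the places exactly, and *registers*, each with a finite set of at least two values. A *state* is a pair $(x,z)$. Here $x_t$ is the place of token $t$, and $z\in\{0,1\}^q$ has one coordinate for each value of each register, indicating the current values. A *move* exchanges two tokens or changes one register.

A *counter at level* $k<M$ is an integer linear combination of the indicators $\mathbf 1[x_t\le k]$. An energy is *admissible*, with counters $(\ell_j)_{j\in J}$, if

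$$
E(x,z)=\sum_t u_t(x_t)+\sum_{j\in J}\big(a\,\ell_j(x)^2+\ell_j(x)L_j(z)\big)+P(z), \tag{3}
$$

where $a>0$, the $L_j$ are affine, $P$ has degree at most two, and all coefficients and all values $u_t(k)$ are integers.

The next lemma spends only one node per token.

**Lemma 2 (Embedding).** Let $E$ be admissible. There is a score $F$ of the form (2) whose nodes are the tokens together with $O(M+|J|+q)$ auxiliary nodes, the exact number depending only on $M,|J|,q$. There are also a set $\Omega$ of orders, with $\pi^\dagger\notin\Omega$, and a map $\phi$ from $\Omega$ onto the states, such that for all $\pi,\pi'\in\Omega$:

- **(a)** Every swap from $\pi$ that leaves $\Omega$ strictly increases $F$.
- **(b)** A swap that stays in $\Omega$ changes $\phi(\pi)$ by at most one move. Conversely, every move arises from such a swap: an exchange from swapping its two tokens, and a register change from swapping two auxiliary nodes.
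- **(c)** If $E(\phi(\pi'))<E(\phi(\pi))$, then $F(\pi')<F(\pi)$.

The weight between any two tokens is zero. All weights have bit length polynomial in the description length of $E$.

It is easier to describe a program than an energy.

**Definition 3 (Machine).** A *machine* has places and tokens as above, data bits $y$, a potential $U(x,y)$ of the form (3) with $y$ in place of $z$, and a directed control graph without loops.

Each edge $e$ has a *guard* $g_e$, an integer affine function of the bits and counters. Each vertex is either *idle* or a *write* $y_i\leftarrow\beta$, with $\beta\in\{0,1\}$. A write vertex has one incoming and one outgoing edge. Both have guard $0$ and join it to idle vertices. Some writes are marked as *recharging*, and every directed cycle contains one.

From a configuration $(x,y,v)$, a *run* may take any of the following steps:

- perform the write at $v$, if it has not yet been done;
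- follow an outgoing edge whose guard is zero, provided any write at $v$ has been done;
- make a *permitted* exchange, meaning one that does not increase $U$.

The machine has *halted* if its only possible steps are exchanges that leave $U$ unchanged. It starts in a specified configuration, at an idle vertex with an outgoing edge of zero guard. It is *regular* if the following hold throughout every run:

- **(R1)** All guards are nonnegative, and no permitted exchange turns a zero guard positive.
- **(R2)** On arrival at a write $y_i\leftarrow\beta$, we have $y_i\ne\beta$. While the run is at that vertex, the value of $U$ with $y_i=\beta$ is at most its value with $y_i=1-\beta$. The inequality is strict at a recharging write.

Exchanges can occur at any time, which reflects the freedom of the pivot rule. The drop in $U$ at a recharging write will pay for the next pass through the control graph.

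**Lemma 3 (Simulation).** Consider a regular machine with $b$ bits and control graph $(\mathcal V,\mathcal E)$. There is an admissible energy $E$ with the same places, tokens and counters, and with $q=4b+|\mathcal V|+|\mathcal E|$, and there is an initial state with the following properties.

Every sequence of moves from that state along which $E$ does not increase traces a run of the machine, with at most one step per move. Unless that run has halted, $E$ can be strictly decreased by a register change or by an exchange that lowers $U$. The coefficients of $E$ have bit length polynomial in the description length of the machine.

### 4.3 Analysis

From now on, $\lambda=\lceil\log_2d\rceil$.

**Lemma 4 (A long run).** There is an absolute constant $C_1$ such that the following holds for large $d$. Let $5\le m\le d$, let $G$ be the power of two in $[m\lambda^2,2m\lambda^2)$, and let $n\le d$ be a positive multiple of $4G$. There is a regular machine whose tokens are $n$ *pebbles*, numbered $0,\dots,n-1$, and any prescribed number, at least $7m\lambda^4$, of *blanks*, such that:

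1. Its numbers of places, counters, bits, vertices and edges are at most $m\lambda^{C_1}$ and do not depend on the number of blanks. Its coefficients have $\operatorname{poly}(d)$ bits.
2. No run halts before making $((m-1)/4)^n$ exchanges.
3. In every reachable configuration, an exchange that lowers $U$ involves a blank or two consecutively numbered pebbles.

Taking $m=d/\operatorname{polylog}d$ makes almost every node a pebble. This gives our main result.

**Theorem 2.** For all sufficiently large $d$, there are an equal-variance model on $d$ nodes and an order $\pi_0$ such that every complete descent from $\pi_0$ has at least

$$
\Big(\frac{d}{\log^Cd}\Big)^d\ \ge\ \frac{d!}{(\log d)^{Cd}}
$$

swaps. No descent from $\pi_0$ reaches a topological order of the true DAG. The parameters $B,\sigma^2$ are rational with $\operatorname{poly}(d)$ bits, and $\Sigma$ has condition number at most $2$.

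An algorithm that examines only some pairs might stop before its descent is complete. The model can be chosen so that TOPO does not escape in this way.

**Theorem 3.** Fix grids as in Section 3.2, and let $d$ be sufficiently large. In each case below, there are an equal-variance model and an initial order for which the stated bound holds. The model has the bit length and conditioning given in Theorem 2.

1. If $d\log^Cd\le s\le d^2$ and $s_{\rm small}\ge s$, then both versions of TOPO take at least $(s/(d\log^Cd))^d$ iterations.
2. If $s_{\rm small}\ge1$ and $s_{\rm large}\ge d^2/4$, then Algorithm 1 of Deng et al., which does not cap large searches, takes at least $(d/\log^Cd)^d$ iterations.

Both bounds remain valid if any improving candidate may be chosen in place of the best one.

**Remark 1.** The argument depends on $\Sigma$ through finitely many strict inequalities. For fixed $d$, the bounds therefore hold in an open neighborhood of $\Sigma$. In particular, they hold for the empirical score with probability tending to one as the sample size grows.

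**Remark 2.** The improvements along our descents are tiny, as they must be on average. With condition number at most $2$, all orders have scores within a factor $2$ of each other. A search that demands a relative decrease of $\epsilon$ thus stops within $O(1/\epsilon)$ iterations, although improving swaps may remain.

### 4.4 Comparison to previous work

Our bounds are consistent with the guarantees of Deng et al. By Lemma 1, every $W_\pi$ in our models is a complete DAG. It is therefore a connected estimator in their sense, and a local minimum of (1) by their Theorem 2. The whole run is spent moving between local minima. Meanwhile, repeatedly selecting a node of least conditional variance finds the true order in $O(d^3)$ operations (Chen et al., 2019).

The values of $s_{\rm large}$ recommended by Deng et al. are at least $d^2/4$ for every $d$ they list. Their implementation also caps large searches, so only the first part of Theorem 3 applies to it.

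Finally, a smaller neighborhood has a much better worst case. The following bound uses prefix determinants, as in the analysis of Lenstra et al. (1982).

**Proposition 1.** For any positive definite $\Sigma$, every sequence of strictly improving swaps of adjacent nodes has length at most $2^d-d-1$.

## 5 Conclusion

With exact comparisons and all pairs as candidates, the worst-case number of strictly improving topological swaps for least squares is $(d!)^{1-o(1)}$ under every pivot rule, even in well-conditioned equal-variance models. Selecting candidates through the KKT conditions does not remove the obstruction for the budgets in Theorem 3. Our examples are dense, have weak edges, and start from a chosen order. We leave open the complexity under random initialization, for edge weights bounded away from zero, and for the capped implementation with $s_{\rm small}=O(d)$.

## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *STOC*. arXiv:2006.14009.

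Chang, H. and Kim, J. (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106, 973–980.

Deng, C., Bello, K., Aragam, B. and Ravikumar, P. (2023). Optimizing NOTEARS objectives via topological swaps. *ICML*. arXiv:2305.17277.

Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.

Heimann, S., Hoang, H. P. and Hougardy, S. (2026). Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment. arXiv:2610.31513.

Johnson, D. S., Papadimitriou, C. H. and Yannakakis, M. (1988). How easy is local search? *J. Comput. Syst. Sci.* 37, 79–100.

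Lenstra, A. K., Lenstra, H. W. and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Math. Ann.* 261, 515–534.

Michel, L. and Scott, A. (2023). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

*Optimal LLL requires exponential time.* Preprint, arXiv:2612.40935.

Pak, I. (2000). Four questions on Birkhoff polytope. *Ann. Comb.* 4, 83–90.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

Schäffer, A. A. and Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 56–87.

Teyssier, M. and Koller, D. (2005). Ordering-based search: a simple and effective algorithm for learning Bayesian networks. *UAI*.

Wei, D., Gao, T. and Yu, Y. (2020). DAGs with No Fears: a closer look at continuous optimization for learning Bayesian networks. *NeurIPS*.

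Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. P. (2018). DAGs with NO TEARS: continuous optimization for structure learning. *NeurIPS*.

---

# Supplementary Material

A constant called *large* is an integer chosen after all the preceding data, and $N\gg N'$ means that $N$ is large and chosen after $N'$. In each case it suffices to exceed a fixed polynomial in the size of the construction and the magnitudes of the numbers already chosen. We make boundedly many such choices, so bit lengths stay polynomial.

## A Construction Details

We describe the machine of Lemma 4. Put $K=\lambda^4$.

### A.1 Places and counters

There are $M=6m$ places, arranged in consecutive blocks

$$
\mathsf H_i^0,\ \mathsf L_i^0,\ \mathsf H_i^1,\ \mathsf L_i^1,\ \mathsf S_i,\ \mathsf X_i\qquad(i=1,\dots,m).
$$

The $\mathsf S_i$ are *stores*. The other places are *slots* and have size one.

Let $A_0$ be the set of all pebbles. Let $A_1,\dots,A_{2\lambda}$ be the sets of pebbles obtained by fixing one of the $\lambda$ binary digits to $0$ or to $1$. The counters are

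$$
\ell_{k,b}(x)=|\{t\in A_b:x_t\le k\}|,\qquad 1\le k<M,\quad 0\le b\le2\lambda.
$$

Thus $|J|=O(m\lambda)$.

A *placement* maps the pebbles to stores. Fix a *home* placement $\eta$. A placement is *balanced* if each of its counters is within $K$ of its value at $\eta$. A placement $\zeta$ is *good* if the following two conditions hold for every $t$:

- $\zeta_t\neq\eta_t$;
- the placement that agrees with $\zeta$ on pebbles $\ge t$ and with $\eta$ on pebbles $<t$ is balanced.

**Lemma 5.** For large $d$, some home placement has at least $((m-1)/4)^n$ good placements and has $\eta_t$ depending only on $t\bmod 4G$.

Fix this $\eta$. Give each store room for its home pebbles and $2K$ further tokens. This requires $2mK+5m\le7m\lambda^4$ blanks. Any additional blanks enlarge $\mathsf S_1$.

### A.2 The tour

To *send* a pebble to a place is to exchange it with any blank there. The following procedure is called with pebble $t$ in a slot $\mathsf H^{1-p}_{\bullet}$, where $p=t\bmod2$. At that time the lower pebbles are at home and the higher pebbles are in stores. Sending $t$ home would give a balanced placement.

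> **Run($t$).** For each $i=1,\dots,m$ such that $\mathsf S_i\ne\eta_t$ and putting $t$ in $\mathsf S_i$ gives a balanced placement:
>
> 1. Send $t$ to $\mathsf H_i^p$.
> 2. If $t>0$, send $t-1$ to $\mathsf L_i^p$, and then exchange $t$ with $t-1$.
> 3. Send $t$ to $\mathsf S_i$.
> 4. If $t>0$, call Run($t-1$).
> 5. Send $t$ to $\mathsf X_i$. We call this exchange an *exit*.
>
> After the loop, send $t$ home.

The *tour* is Run($n-1$), started with pebble $n-1$ in the appropriate slot of the first block and all other pebbles at home. It has four properties.

**It is long.** It visits every good placement, so it has at least $((m-1)/4)^n$ exchanges.

**It is feasible.** Only the current pebbles $t$ and $t-1$ can be outside the stores, and each target slot is free by inspection. A balanced placement exceeds the home load of a store by at most $2K$. After a pebble enters a store, the pebbles there form a subset of those that some balanced placement puts there. Hence a blank is always available. Each arrangement on the tour differs from a balanced placement in at most two pebbles, so

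$$
|\ell_j(x)-\ell_j(\eta)|\le K+2. \tag{4}
$$

**It is monotone.** For pebble $t$, rank the places from highest to lowest as follows:

- the slots $\mathsf H^{1-p}_\bullet$;
- the list $\mathsf H_1^p,\mathsf L_1^p,\mathsf S_1,\mathsf X_1,\dots,\mathsf H_m^p,\mathsf L_m^p,\mathsf S_m,\mathsf X_m$, with $\eta_t$ omitted;
- the home $\eta_t$;
- the slots $\mathsf L_\bullet^{1-p}$.

Let $\rho_t(k)\in\{0,\dots,M-1\}$ be the rank of place $k$, and put $u(x)=\sum_{t=0}^{n-1}M^t\rho_t(x_t)$. Each exchange of the tour lowers the rank of the highest pebble that it displaces. It therefore strictly lowers $u$.

**It can be followed with little memory.** Keep a record of $O(\lambda)$ bits containing the current $t$, the current instruction, and, when known, the index $i$ and the place of $t$. No call stack is kept. After a recursive call returns, the next exchange is an exit. The index $i$ is then unknown, but it is revealed by the level at which the counters change.

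Given the record and the counter values, a Boolean circuit of size $m\lambda^{O(1)}$ computes the next exchange, apart from the index of an exit. The homes form a table with $4G=O(m\lambda^2)$ entries, so the only issue is to find the next eligible $i$.

For each level $k$, compute two bits. They say whether all counters at level $k$ would be within $K$ of their home values if $t$ were in a place $\le k$, and if it were in a place $>k$. A store at place $k'$ gives a balanced placement exactly when the first bit holds for all $k\ge k'$ and the second holds for all $k<k'$. Prefix and suffix conjunctions test all stores with $O(m)$ further gates.

### A.3 The machine

Besides the record and scratch bits, the machine has the following data.

- A *stored value* $\hat\ell_j$ for each counter. It equals $\ell_j(\eta)-K-2$ plus the sum of $2K+4$ bits. By (4), it can follow $\ell_j$ by changing one bit at a time. Put $r_j=\ell_j(x)-\hat\ell_j$.
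- An *offer* $o_j\in\{-1,0,1\}$ for each counter, represented as the difference of two bits.
- A *seal* $\gamma_k\in\{0,1\}$ for each place $1<k<M$.

With $\kappa_1\gg\kappa_2\gg\kappa_3\gg1$, the potential is

$$
U=\kappa_1\sum_jr_j(r_j-o_j)+\kappa_2\sum_{k=2}^{M-1}\gamma_k(r_{k,0}-r_{k-1,0})+\kappa_3u(x)+\sum_jr_j^2. \tag{5}
$$

It has the form (3), with $a=\kappa_1+1$.

The machine spends one round on each exchange of the tour. A round begins with $r=o=\gamma=0$ and has six stages.

1. Compute the next exchange. Stop if the tour is over.
2. Seal all places strictly between its two places. For an exit, or an exchange of two pebbles, there are none.
3. Set each $o_j$ to the change that the exchange will make in $\ell_j$. For an exit, do this for all $m$ possible exits of $t$, which use distinct levels.
4. Wait at an idle vertex. For each $\theta=\pm1$ and each $j=(k,b)$ with $b\ne0$, this vertex has an outgoing edge with guard $1-\theta r_j$. After taking such an edge, add $\theta$ to $\hat\ell_j$ by a recharging write, and record $j$.
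5. The exchange is now known completely. Update the remaining stored values that it affected and that have $b\ne0$.
6. Remove the seals. Then update the affected stored values with $b=0$. Finally, reset the offers and update the record.

A bit is tested by two edges with guards $y_i$ and $1-y_i$. Each write is preceded by a test, so that it is performed only if it changes its bit. A stored value is updated by scanning for a bit that can be changed. The failure branch of the scan is a dead end, and by (4) it is never reached.

A Boolean gate costs $O(1)$ vertices and edges. The machine therefore has size $m\lambda^{O(1)}$. Its control graph is acyclic apart from the edge that starts a new round, and every cycle passes through a recharging write in stage 4.

## B Proofs of Technical Results

### B.1 Proof of Lemma 1

By scaling, assume $\sigma=1$. We have $\|B\|=O(\delta)$ in operator norm, and so

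$$
\Sigma=I+B+B^\top+B^\top B+B^2+(B^\top)^2+O(\delta^3).
$$

The matrices $B$ and $B^2$ have zero diagonal. Let $S=\{i:i\prec_\pi j\}$. Then $\Sigma_{SS}^{-1}=I+O(\delta)$ and $\Sigma_{Sj}=(B+B^\top)_{Sj}+O(\delta^2)$, both in norm. Hence

$$
\begin{aligned}
v_j=\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj}
&=1+\sum_iB_{ij}^2-\sum_{i\in S}(B_{ij}+B_{ji})^2+O(\delta^3)\\
&=1+\varepsilon^2D_j+O(\delta^3),
\end{aligned}
$$

where $\varepsilon^2|D_j|\le\delta^2$. Since $\sum_j\log v_j=0$,

$$
\sum_jv_j=\sum_j(v_j-\log v_j)=d+\tfrac12\sum_j(v_j-1)^2+O(d\delta^6)=d+\tfrac12\varepsilon^4F+O(d\delta^5).
$$

The regression coefficients of node $j$ are $\Sigma_{SS}^{-1}\Sigma_{Sj}$. For $j\prec_\pi i$, the derivative with respect to $W_{ij}$ is $-(\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj})$. The remaining claims follow from the same expansions. ∎

### B.2 Proof of Lemma 2

**Step 1: a sum of squares.** Up to a constant, $\sum_tu_t(x_t)=\sum_{k<M}\chi_k(x)$, where

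$$
\chi_k(x)=\sum_{t:\,x_t\le k}\big(u_t(k)-u_t(k+1)\big)
$$

is a counter. For large $N_1$, the function $E'=2N_1E+\sum_k\chi_k^2$ preserves all strict inequalities of $E$. Completing squares gives

$$
E'=\sum_k(\chi_k+N_1)^2+2N_1a\sum_j\Big(\ell_j+\frac{L_j(z)}{2a}\Big)^2+P'(z),
$$

where $P'$ is a rational polynomial of degree at most two.

Adding a large multiple of $\sum_i(z_i^2-z_i)$ changes no value and makes the quadratic part of $P'$ positive definite. Gaussian elimination then writes $P'$ as a constant plus $q$ positive rational multiples of squares of rational affine functions, all of polynomial bit length.

Clear denominators and write each positive integer coefficient as a sum of four squares. Up to a constant, a positive multiple of $E'$ becomes a sum of at most $4(M+|J|+q)$ squares of *forms*. Each form is a counter plus an integer affine function of $z$.

**Step 2: registers become nodes.** Let $p$ be the number of registers. Create a *value node* for each of the $q$ register values. Add a place $0$ of size $p$ and a place $M+1$ of size $q-p$. Call the tokens and value nodes *items*.

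An assignment of items to places is *proper* if place $0$ holds one value of each register and place $M+1$ holds all the other values. Proper assignments correspond to states, with place $0$ giving the current values.

Let $S_k$ be the set of items in places $\le k$. In a proper assignment, $z$ is the indicator of the value nodes in $S_k$, for every $0\le k\le M$. Each form is therefore an integer affine function of the indicator vector of a single $S_k$. Use this expression to define it on all assignments.

Add the following forms, the first one for each register:

$$
N_2\big(\#\{\text{its values in }S_0\}-1\big),\qquad N_2\big(\#\{\text{value nodes in }S_M\}-p\big).
$$

They all vanish exactly on proper assignments. Pad with zero forms to obtain $R=4(M+|J|+q)+q+1$ forms

$$
\psi_r=\psi_r^0+\sum_{t\in S_{k_r}}\psi_{rt},\qquad k_1\le\dots\le k_R.
$$

For large $N_2$, the sum $\sum_r\psi_r^2$ is greater on every improper assignment than on every proper one. On proper assignments it preserves the strict inequalities of $E$.

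**Step 3: three probes per form.** Add *probe* nodes $p_1,\dots,p_{3R}$. The probes with indices $i=3r-2,\,3r-1,\,3r$ belong to $\psi_r$. Give them multipliers $\mu_i=1,-2,1$, respectively, and put $n_i^*=|S_{k_r}|$. For $N_4\gg N_3\gg N_2$ and items $t,t'$, set

$$
w_{tt'}=0,\qquad w_{tp_i}=2N_3+\mu_i\psi_{rt},\qquad w_{p_ip_{i'}}=N_4,
$$

$$
a_t=0,\qquad a_{p_i}=N_4(i-1)+N_3\big(2n_i^*-(2i-1)\big)-\mu_i\psi_r^0.
$$

On orders of the set $V_0$ of items and probes, define

$$
F_0(\pi)=\sum_{j\in V_0}\Big(a_j-\sum_{i\prec_\pi j}w_{ij}\Big)^2.
$$

If the probes appear in increasing order, $F_0$ does not depend on $N_4$. Otherwise, some term is at least $N_4^2/4$. Orders of the second kind thus have larger scores than all orders of the first kind.

Suppose that the probes are in increasing order, with $n_i$ of the $I$ items preceding $p_i$. Since $c^2=\sum_{i\le c}(2i-1)$, the coefficient of $N_3^2$ in $F_0$ is

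$$
4\sum_i(2i-1)(I-n_i)+\sum_i\big(2(n_i-n_i^*)+2i-1\big)^2=4\sum_i(n_i-n_i^*)^2+\text{const}.
$$

For large $N_3$, the orders with $n_i=n_i^*$ for all $i$ therefore have smaller scores than all other orders.

In such an order the probes occupy fixed positions, and the three probes of each form are consecutive. Cutting the sequence of items into places defines an assignment. The multipliers in each triple sum to zero, so the items contribute a constant to $F_0$. Each triple also has $\sum_i\mu_i(2i-1)=0$, so it contributes

$$
\sum_{i=3r-2}^{3r}\big(N_3(2i-1)+\mu_i\psi_r\big)^2=6\psi_r^2+\text{const}.
$$

Let $\Omega_0$ consist of those orders, among these, whose assignment is proper. Properties (a) and (c) hold for $F_0$ and $\Omega_0$. A swap stays in $\Omega_0$ exactly when it interchanges two tokens, two values of one register, or two items in the same place. This gives (b).

**Step 4: realizing the numbers $a_j$.** It remains to put $F_0$ in the form (2). Add ten nodes, forming two chains $f_0,\dots,f_4$ and $f'_0,\dots,f'_4$. In each chain, give the four consecutive pairs the weights $2N_5,3N_5,3N_5,2N_5$. Fix any order $\pi_*$ of $V_0$, and put

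$$
\pi^\dagger=(f'_4,\dots,f'_0,\ \pi_*,\ f_4,\dots,f_0),\qquad
\Omega=\{(f_0,\dots,f_4,\ \pi,\ f'_0,\dots,f'_4):\pi\in\Omega_0\}.
$$

For $j\in V_0$, choose positive integers $w_{f_4j}$ and $w_{f'_0j}$ with

$$
w_{f'_0j}-w_{f_4j}=a_j-\sum_{i\prec_{\pi_*}j}w_{ij}.
$$

All other new weights are zero, and $N_5$ is chosen last. As long as the chains occupy their positions in $\Omega$, we have $F=F_0+\text{const}$. We need only show that every swap involving a chain node increases $F$.

Call a chain pair *inverted* if its order disagrees with $\pi^\dagger$. For one chain, let $b_iN_5$ be the weight of its $i$th pair if that pair is inverted, and let $b_i=0$ otherwise. Put $b_0=b_5=0$. The chain contributes $\sum_{i=0}^4(b_{i+1}-b_i)^2$ to the coefficient of $N_5^2$ in $F$. In $\Omega$ all four pairs are inverted, and this sum is $10$.

A swap from $\Omega$ reverses at most two pairs of each chain. Up to symmetry, the resulting sums are:

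| Pairs reversed | 1 | 2 | 1, 2 | 1, 3 | 1, 4 | 2, 3 |
|---|---|---|---|---|---|---|
| Sum | 14 | 22 | 14 | 26 | 18 | 16 |

Thus any swap that reverses a chain pair increases $F$ when $N_5$ is large.

A swap that involves a chain node but reverses no chain pair interchanges $f_4$ or $f'_0$ with another node of $V_0\cup\{f_4,f'_0\}$. Before and after such a swap,

$$
D_{f_4}=-2N_5+\sum_{j\in V_0:\ f_4\prec j}w_{f_4j},\qquad
D_{f'_0}=2N_5-\sum_{j\in V_0:\ j\prec f'_0}w_{f'_0j}.
$$

The first quantity falls by at least one if $f_4$ moves, and the second rises by at least one if $f'_0$ moves. Each is otherwise unchanged, as are the terms of the other chain nodes. So $F$ increases by at least $4N_5$ minus a quantity independent of $N_5$. This proves (a). ∎

### B.3 Proof of Lemma 3

Use registers for the bits $y_i$, for copies $y_i'$, for a vertex $v$, and for an edge $e$. We need three auxiliary definitions.

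First, if $v$ is a write $y_i\leftarrow\beta$, let $\delta_i(v)=2\beta-1$, and let $\omega_v\in\{0,1,2\}$ count the bits among $y_i,y_i'$ that differ from $\beta$. In all other cases these quantities are zero. Put

$$
\Pi=\mathbf 1[v\text{ is not an endpoint of }e]+\sum_i(y_i-y_i')(y_i-y_i'-\delta_i(v)).
$$

This is a nonnegative integer. It vanishes exactly when $e$ is incident with $v$ and $y=y'$, except that $y_i=\beta\ne y_i'$ is allowed at a write $y_i\leftarrow\beta$.

Second, modify two kinds of guards. The edge leaving a write gets $\hat g_e=2\cdot\mathbf 1[y_i'\neq\beta]$. The edge entering a recharging write gets $\hat g_e=\mathbf 1[y_i=\beta]$. All other edges keep $\hat g_e=g_e$.

Third, rank the edges from $1$ to $|\mathcal E|$ so that, at every vertex that is not recharging, each incoming edge outranks each outgoing edge. This is possible because every directed cycle contains a recharging vertex.

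With $\Lambda_1\gg\Lambda_2\gg\Lambda_3>6|\mathcal E|+3$, set

$$
E=\Lambda_1\Pi+\Lambda_2U(x,y)+\Lambda_3\hat g_e+6\operatorname{rank}(e)+3\cdot\mathbf 1[v=\operatorname{tail}(e)]+\omega_v.
$$

Expanding in the indicators of the register values shows that $E$ is admissible.

Call a state *legal* if $(x,y,v)$ is reachable, $\Pi=0$, and $\hat g_e=0$. We allow one exception to the last condition: $v$ is a recharging write that has been done, and $e$ is its incoming edge, so that $\hat g_e=1$. Start with the initial configuration, with $y'=y$, and with an outgoing edge of zero guard. By (R2), this state is legal.

A move from a legal state that does not increase $E$ keeps $\Pi=0$ and does not increase $U$. We check that it preserves legality.

- **Exchanges.** The exchange is permitted, and (R1) preserves legality. If it lowers $U$, it lowers $E$.
- **Bit changes.** These are possible only at a write $y_i\leftarrow\beta$, and they move $(y_i,y_i')$ along the path $(1-\beta,1-\beta),\ (\beta,1-\beta),\ (\beta,\beta)$. The first forward change lowers $\omega_v$ and, by (R2), does not raise $U$. It raises $\hat g_e$ only at a recharging write, where $U$ strictly falls. The second forward change lowers $\omega_v$ and raises nothing. So both lower $E$, and their reversals raise it.
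- **Changes of $e$.** The new edge must be incident with $v$. If the old edge has $\hat g=0$, so must the new one, by the choice of $\Lambda_3$. In the exceptional case, the only alternative is the outgoing edge. Its modified guard is $2$ until $y_i'=\beta$, and is $0$ afterwards. Switching to it raises $E$ in the first situation and lowers $E$ in the second.
- **Changes of $v$.** The vertex can move only to the other end of $e$. Since $0\le\omega\le2$, moving from head to tail raises $E$. If $v$ is the tail, then $\hat g_e=0$, so any write at $v$ is complete and $y=y'$. Moving to the head is then a step of the machine. It keeps $\Pi=0$ and lowers $E$.

Hence the moves trace a run.

Suppose that the run has not halted and that no exchange lowers $U$. If $v$ is the tail of $e$, moving to the head lowers $E$. Otherwise $e$ enters $v$, and there are two cases.

If $v$ is a write, either a forward bit change is available, or switching to the outgoing edge lowers $E$. The latter follows from the ranks, or from the drop in $\hat g$ if the write is recharging.

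If $v$ is idle, some outgoing edge has zero guard. Its modified guard is also zero, by (R2). Switching to it lowers $E$ by at least $6-3$. ∎

### B.4 Proof of Lemma 5

First consider only the pebbles $0,\dots,G-1$. For each pebble $t$, choose an unordered pair $\{\alpha_t,\alpha_t'\}$ of distinct stores. Define a vector indexed by the dyadic intervals $I$ of places and by $0\le b\le2\lambda$:

$$
\nu_t(I,b)=\mathbf 1[t\in A_b]\big(\mathbf 1[\alpha_t\in I]-\mathbf 1[\alpha'_t\in I]\big).
$$

It has $O(\lambda^2)$ nonzero entries, so its norm is $O(\lambda)$. Apply Theorem 1 in the order $t=G-1,\dots,0$. All signed partial sums have entries $O(\lambda^2)$. Each initial segment of places is a disjoint union of $O(\lambda)$ dyadic intervals.

We can therefore name one store of each pair $\eta_t$ and the other $\zeta_t$ with the following property. As the pebbles are transferred from $\eta$ to $\zeta$ in decreasing order, each counter stays within $O(\lambda^3)\le K/4$ of its initial value.

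Let $\mathcal P$ be the set of all pairs $(\eta,\zeta)$ that differ in every coordinate and satisfy this bound of $K/4$. We have shown that $|\mathcal P|\ge\binom m2^G$. Let $\Delta$ denote the vector of total changes in the counters. For large $d$, it takes at most $(K+1)^{|J|}\le2^G$ values. Interchanging $\eta$ and $\zeta$ preserves $\mathcal P$ and negates $\Delta$.

By the pigeonhole principle, there are $\Delta$, $\eta^+$ and $\eta^-$ such that $\eta^\pm$ has at least

$$
\binom m2^G\Big/(2m)^G=\Big(\frac{m-1}4\Big)^G
$$

partners in $\mathcal P$ with total change $\pm\Delta$.

Now split all the pebbles into consecutive groups of size $G$. Give the groups the homes $\eta^+,\eta^-,\eta^-,\eta^+$, repeated periodically, and choose one of the corresponding partners in each group. This gives at least $((m-1)/4)^n$ placements. We claim that each is good.

The set $A_0$ and the sets defined by the lowest $\log_2G$ digits look the same in every group. For their counters, the changes over a full period cancel.

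A set defined by a higher digit is a union of groups. Each of its groups changes its counter at level $k$ by $\pm\Delta_{k,0}$. Within a period, the indices of its groups form one of the sets

$$
\emptyset,\quad\{0,1,2,3\},\quad\{0,1\},\quad\{2,3\},\quad\{0,2\},\quad\{1,3\}.
$$

The signs $+,-,-,+$ sum to zero on each of these sets.

Thus completed periods change no counter, and the period in progress changes each counter by at most $4\cdot K/4=K$. ∎

### B.5 Proof of Lemma 4

We use the machine of Appendix A, whose size was bounded there. Its coefficients have polynomial bit length because $u<M^n$.

Call an exchange *trivial* if no pebble changes place. It affects neither $U$ nor any guard. We prove by induction along a run that the first two sums in (5) vanish term by term, and that the only nontrivial permitted exchange is the intended exchange of the round, which happens once.

**Only offered counters can change.** Each term $r_j(r_j-o_j)$ is nonnegative on the integers. A permitted exchange must therefore preserve

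$$
r_j\in\{0,o_j\}\quad\text{for all }j. \tag{6}
$$

In particular, it can change only counters with $o_j\ne0$. A nontrivial exchange changes some counter at every level between its two places. Hence none is permitted in stages 1 and 2.

**Rounds that exchange two pebbles.** All offers lie at the one level between the slots of $t$ and $t-1$. Only these two pebbles can be exchanged. Exchanging them a second time would raise $u$, and hence $U$.

**Rounds that send $t$ to a place.** Only counters with $t\in A_b$ have offers. Any two distinct pebbles differ in some digit. One of the two sets for that digit omits $t$, and it contains exactly one of the two pebbles. So no two pebbles in different places can be exchanged. Likewise, each pebble other than $t$ lies in a set that omits $t$, and so it cannot be sent elsewhere. Only $t$ can move, by an exchange with a blank, and only across levels that have offers.

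For an exit, this confines $t$ to its store and the adjacent exit slot. Returning to the store would raise $u$.

In the other cases, $t$ is confined to the interval between its source and its target. During stages 3–5, the interior places are sealed and no stored value with $b=0$ has changed. For a sealed place $k$, the difference $r_{k,0}-r_{k-1,0}$ is the change in its number of pebbles since the round began. Entering an interior place would thus raise the second sum in (5). Returning from the target to the source would leave that sum at zero and raise $u$. Neither exchange is permitted.

In stage 6, every level crossed by $t$ has an affected counter with $b\ne0$ whose stored value is already updated. If that counter changed by $\theta$, then $r_j=0$ and $o_j\in\{0,\theta\}$. Crossing back would give $r_j=-\theta$, contrary to (6).

**The intended exchange occurs.** It becomes permitted once its own offers are set, which happens by the end of stage 3. It keeps the first two sums at zero and lowers $u$, so it lowers $U$. Before it occurs, $r=0$ and all waiting guards equal one. Afterwards, some $r_j$ with $b\neq0$ equals $\pm1$, and the corresponding waiting edge is enabled. An exit may occur before stage 3 ends. This is harmless, because the remaining offers concern other levels, where $r_j=0$.

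**Writes preserve the invariant and satisfy (R2).** A seal is written only while its coefficient in (5) is zero. An offer is changed only when $r_j=0$. Throughout the stay at that write, its new value makes $r_j(r_j-o_j)$ zero, which is the least possible value. Updating a stored value takes $r_j$ from $o_j\ne0$ to $0$. This preserves (6) and lowers $\sum_jr_j^2$ by one. It leaves the seal term unchanged, because either $b\ne0$ or all seals have been removed. In particular, recharging writes strictly lower $U$. The remaining bits do not occur in $U$.

This completes the induction. Since $|r_j|\le1$, all guards are nonnegative. The intended exchange occurs when no waiting guard is zero, and it does not affect the other guards. So (R1) holds, and the machine is regular.

Until the tour ends, either a control step or the intended exchange is available. This proves claim 2 of the lemma. Claim 3 holds because every exchange of the tour involves a blank or the pebbles $t$ and $t-1$. ∎

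### B.6 Proof of Theorems 2 and 3

**Parameters.** Apply Lemmas 4, 3 and 2 in turn. There is an absolute constant $C_0$ such that the number of auxiliary nodes, plus $7m\lambda^4+4G$, is at most $m\lambda^{C_0}$. Put $C=C_0+2$. Given $d\log^Cd\le s\le d^2$, set

$$
m=\big\lfloor s/(d\lambda^{C_0+1})\big\rfloor,
$$

and let $n$ be the least multiple of $4G$ that is at least $d-m\lambda^{C_0}$. Then we can choose the number of blanks so that there are exactly $d$ nodes. Moreover, $d-n\le s/(d\lambda)\le d/\lambda$. Since $d^{1/\lambda}\le2$, for large $d$ we have

$$
N:=\Big(\frac{m-1}4\Big)^n\ge\Big(\frac{m-1}8\Big)^d\ge\Big(\frac{s}{d\log^Cd}\Big)^d.
$$

Call a pair of nodes *relevant* unless it consists of two pebbles that are not consecutively numbered. There are at most $d(d-n)+d\le s$ relevant pairs.

**The model.** Multiply the weights from Lemma 2 by a large integer, at least $d$. Then add $1$ to each irrelevant pair, $3$ to one pair of maximum weight, and $2$ to every other pair. The score $F$ is a homogeneous quadratic in the weights, so its strict inequalities survive. Irrelevant pairs now have weight $1$, relevant pairs have weight at least $2$, and a single pair has the maximum weight $w_{\max}\ge d$.

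Choose a small rational $\varepsilon$ and a rational $B$ as in Lemma 1. Every requirement on $\varepsilon$ in this proof is met when $1/\varepsilon$ is a sufficiently large polynomial in $d$ and $w_{\max}$. The bit lengths are therefore polynomial. The condition number is at most $2$, and properties (a)–(c) of Lemma 2 hold with $Q$ in place of $F$, for every $\sigma$.

Let $\pi_0\in\Omega$ map to the initial state of Lemma 3. A descent from $\pi_0$ stays in $\Omega$ by (a). By (b) and (c), it induces moves along which $E$ does not increase. These trace a run of the machine, and that run cannot halt in fewer than $N$ steps. Lemma 3, claim 3 of Lemma 4, and properties (b) and (c) now give:

> **(∗)** After fewer than $N$ swaps of any descent from $\pi_0$, swapping some relevant pair strictly decreases $Q$.

Take $s=d^2$ and $\sigma=1$. Then (∗) gives the lower bound of Theorem 2. The true DAG is complete, so its only topological order is $\pi^\dagger$, which is not in $\Omega$. This finishes the proof of Theorem 2.

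**Candidate sets.** Fix any order $\pi$. If $i\prec_\pi j$, then $\partial Q(W_\pi)/\partial W_{ij}=0$, so $(i,j)$ is not a candidate. If $j\prec_\pi i$, Lemma 1 shows that

$$
[\nabla h(|W_\pi|)]_{ij}=\sum_{k\ge2}kc_k\big[|W_\pi|^{k-1}\big]_{ji}
$$

is positive and smaller than every positive element of $T$, provided $\varepsilon$ is small. Thus $\mathcal Y(\pi,0,\xi)=\emptyset$. For $\tau>0$ in $T$, each unordered pair gives one candidate if

$$
\sigma^2\big(\varepsilon\sqrt{w_{ij}}+O(\delta^2)\big)>\xi,
$$

and none otherwise.

*Part 1 of Theorem 3.* Choose $\sigma^2$ so that $\max\Xi=\frac65\sigma^2\varepsilon$. Since $1<\frac65<\sqrt2$, the largest threshold selects exactly the relevant pairs, at every order and for every $\tau>0$. Smaller thresholds select supersets.

There are at most $s_{\rm small}$ relevant pairs, so FindParams strictly prefers this set to the empty set. It therefore chooses $\tau>0$, and the small candidate set contains all relevant pairs at every order. By (∗), TOPO finds an improving swap in that set as long as it has made fewer than $N$ swaps. It uses no large search during that time.

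*Part 2 of Theorem 3.* Take $s=d^2$, and let $\xi_1$ be the least positive element of $\Xi$. Choose $\sigma^2$ so that $\xi_1/(\sigma^2\varepsilon)$ is a rational number of polynomial bit length in the middle third of $(\sqrt{w_{\max}-1},\sqrt{w_{\max}})$.

For $\tau>0$, the threshold $0$ selects all pairs, and $\xi_1$ selects only the heaviest pair. Because the grid is fixed and $w_{\max}\ge d$, every larger threshold selects nothing when $d$ is large. These sets of unordered pairs do not depend on the order, and their sizes are $\binom d2$, $1$ and $0$.

A budget of at least one thus yields a nonempty set. A budget of at least $d^2/4$ yields all pairs, since $d^2/4>\frac12\big(\binom d2+1\big)$ for $d>2$. Algorithm 1 therefore stops only when its descent is complete, and (∗) gives the bound.

Neither argument depends on which improving candidate is chosen. ∎

### B.7 Proof of Proposition 1

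Suppose that nodes $i,j$ occupy positions $k,k+1$, and let $S$ be the set of earlier nodes. Let $\alpha,\beta$ be the variances of the residuals of $X_i,X_j$ after linear regression on $X_S$, and let $\rho$ be the correlation of these residuals. Swapping the two nodes changes $2Q$ by

$$
\big(\beta+\alpha(1-\rho^2)\big)-\big(\alpha+\beta(1-\rho^2)\big)=\rho^2(\beta-\alpha).
$$

An improving swap has $\beta<\alpha$, and therefore $\det\Sigma_{S\cup\{j\}}<\det\Sigma_{S\cup\{i\}}$. It strictly lowers the principal minor of the first $k$ nodes and changes no other prefix set.

The set of the first $k$ nodes can thus change at most $\binom dk-1$ times. Summing over $1\le k<d$ gives $2^d-d-1$. ∎
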